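# Online Contract Design With Unknown Technology: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hidden-action principal-agent problems*, a principal pays for outcomes in order to influence an action that cannot be observed. Bollini, Castiglioni, and Marchesi (2026) studied a principal who learns the payments over $T$ rounds and knows only a list of $K$ actions that includes the agent's. For $d$ outcomes, they proved that an efficient algorithm attains regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$. We give a short, self-contained proof of their theorem, which also improves the bound to $\widetilde{\mathcal O}((Kd)^{1/4}T^{3/4})$. The algorithm stores one contract per listed action and makes one gradient step per round. Its analysis rests on a single algebraic identity, and it never determines which actions are available.

## 1. Introduction

*Hidden-action principal-agent problems* (Grossman & Hart, 1983) describe the delegation of a task whose execution cannot be monitored. The principal announces a *contract*, which assigns a payment to each possible outcome. The agent then picks the action that best trades off expected payment against cost. The principal seeks a contract that maximizes expected reward net of payments.

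In applications such as crowdsourcing (Ho et al., 2014), the principal knows little about the agent and must find a good contract by trial. In general, this takes a number of rounds exponential in the number of outcomes. Bollini et al. (2026) showed that polynomially many rounds suffice if the principal knows a finite superset of the agent's *technology*, the set of actions that the agent can take.

Their proof approximately reconstructs the agent's behavior. It clusters similar actions, tests which clusters are present, and certifies individual actions by probing both sides of separating hyperplanes. It then builds a partition of the contract space and solves a linear program on each cell. This leads to the question addressed here:

*"Can the same guarantee be proved without reconstructing the agent's technology?"*

### 1.1. Original Contributions

We show that it can. With probability at least $1-\delta$, our algorithm has regret

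$$\mathcal O\Big(K^{1/4}\big(d+\log(1/\delta)\big)^{1/4}\,T^{3/4}\Big),$$

and it uses $\mathcal O(K+d)$ arithmetic operations per round. This implies Theorem 6.1 of Bollini et al. (2026), together with their efficiency guarantee.

The idea is to steer the outcome frequencies toward a *slightly discounted* copy of the distribution induced by an optimal contract. With the discount, an identity (Lemma 3.1) bounds the principal's regret in terms of the regret of gradient descent on linear losses. The rest of the proof consists of a telescoping sum, a standard concentration bound, and an optimistic rule for guessing the right distribution among the $K$ candidates.

No clustering, best-response regions, or linear programs are involved. The proof needs no non-degeneracy assumption, and the algorithm does not use the costs of the actions.

### 1.2. Related Works

Zhu et al. (2023) proved a regret bound of $\widetilde{\mathcal O}(\sqrt d\,T^{1-1/(2d+1)})$ without any knowledge of the agent. Bacchiocchi et al. (2024) obtained $\widetilde{\mathcal O}(T^{4/5})$ for a constant number of actions. For the theorem of Bollini et al. (2026), we know of no earlier proof besides the original one.

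The closest work in technique is that of Ai et al. (2026), who establish the minimax rate $T^{d/(d+1)}$, up to logarithms, for fixed $d$ and arbitrary actions. They exploit the monotonicity of best responses, run many projected stochastic-approximation procedures, and choose among them by upper confidence bounds. Our algorithm has the same two-level structure. Their procedures are indexed by guesses of the *sum* of a contract and its induced distribution, in reduced coordinates, and the guesses form a grid of size exponential in $d$. A list of candidate distributions does not supply the contract part of such a guess. Our discounted update needs only the distribution, so $K$ procedures suffice.

The other ingredients also have precedents. Roth et al. (2016) use gradient descent to induce a target action of a follower with strongly concave utility, including in a principal-agent model. Mixing a contract with the reward vector is a device of Dütting et al. (2021), which Bollini et al. (2026) use as well. Here it appears only in the analysis. The telescoping argument is that of Zinkevich (2003). Treating learning algorithms as the arms of an optimistic bandit algorithm is studied by Cutkosky et al. (2020), among others.

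## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

Let $\Omega$ be a set of $d$ outcomes, with rewards $r\in[0,1]^d$. The agent has a finite set of actions $A^\star$. Action $a$ has a cost $c_a\in[0,1]$ and a distribution $F_a$ over $\Omega$, viewed as a vector in $\mathbb R^d$. Given a contract $p\in\mathcal P:=[0,1]^d$, the agent plays a *best response*

$$a(p)\in\arg\max_{a\in A^\star}\ \langle F_a,p\rangle-c_a,$$

with ties resolved in the principal's favor. The principal's expected utility is $u^P(p):=\langle F_{a(p)},r-p\rangle$. We fix an optimal contract $p^\star$ and write

$$a^\star:=a(p^\star),\qquad F^\star:=F_{a^\star},\qquad \mathrm{OPT}:=\langle F^\star,r-p^\star\rangle\le1.$$

We use just one property of the agent. Since $a(p)$ is a best response to $p$ and $a^\star$ is a best response to $p^\star$,

$$\langle F_{a(p)}-F^\star,p\rangle\ \ge\ c_{a(p)}-c_{a^\star}\ \ge\ \langle F_{a(p)}-F^\star,p^\star\rangle.$$

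This gives the familiar *monotonicity* inequality

$$\langle F_{a(p)}-F^\star,\;p-p^\star\rangle\ge0\qquad\forall p\in\mathcal P.\tag{1}$$

### 2.2. Learning With Unknown Technology

The principal knows $r$ and a set $A\supseteq A^\star$ of $K$ *candidates*, with their distributions and costs, but does not know $A^\star$. In round $t=1,\dots,T$, the principal posts $p^t\in\mathcal P$, sees an outcome $\omega^t\sim F_{a(p^t)}$, and earns $u^t:=r_{\omega^t}-p^t_{\omega^t}\in[-1,1]$. The *realized regret*, the *pseudo-regret*, and the *expected regret* are

$$\widehat R_T:=\sum_{t=1}^T(\mathrm{OPT}-u^t),\qquad \overline R_T:=\sum_{t=1}^T\big(\mathrm{OPT}-u^P(p^t)\big),\qquad R_T:=\mathbb E[\widehat R_T].$$

Each is at most $2T$. The theorem of Bollini et al. (2026) states that an algorithm given $T$ and $\delta\in(0,1)$ can guarantee regret

$$\mathcal O\Big(K^{7/5}d^{4/5}T^{4/5}\log(dK^3/\delta)\Big)\tag{2}$$

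with probability at least $1-\delta$. We prove this bound for all three notions of regret.

Below, $e_\omega$ is the unit vector of outcome $\omega$ and $\|\cdot\|$ is the Euclidean norm. The map $\mathrm{clip}$ truncates every coordinate of a vector to $[0,1]$.

## 3. Toward a Short Proof

We first describe a natural update and what it lacks (Section 3.1), and then repair it (Section 3.2). For the moment, suppose that the principal knows $F^\star$.

### 3.1. A Naïve Approach

To make outcomes occur with frequencies $F^\star$, the principal could respond to each outcome $\omega$ by moving the contract in the direction $F^\star-e_\omega$. On average, this raises the payments of outcomes that are too rare and lowers those of outcomes that are too frequent. However, the expected direction is zero at *every* contract that induces $a^\star$, no matter how much that contract overpays.

### 3.2. Our Approach

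We move instead in the direction $(1-\gamma)F^\star-e_\omega$, for a small $\gamma\in(0,1]$. While the agent plays $a^\star$, the expected direction is $-\gamma F^\star$, so the payments slowly fall. We measure progress by the distance to the contract

$$q:=(1-\gamma)p^\star+\gamma r\in\mathcal P,$$

which the algorithm need not know. The discount and the choice of $q$ fit together as follows.

**Lemma 3.1.** *For all $x,p\in\mathbb R^d$,*

$$\gamma\Big((1-\gamma)\mathrm{OPT}-\langle x,r-p\rangle\Big)=\big\langle x-(1-\gamma)F^\star,\;p-q\big\rangle-(1-\gamma)\big\langle x-F^\star,\;p-p^\star\big\rangle.$$

Take $x=e_{\omega^t}$ and $p=p^t$. The left side is then $\gamma$ times the shortfall of $u^t$ from $(1-\gamma)\mathrm{OPT}$. On the right, the first inner product is the quantity whose sum gradient descent keeps small. The second has nonnegative conditional mean by Equation (1), so on average it can only help.

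## 4. Learning With the Right Candidate

The principal does not know $F^\star$, but does know that it is one of the $K$ candidate distributions. We therefore keep a contract $\pi_b$ for every $b\in A$. We also record the number $n_b$ of rounds given to $b$ and the total utility $U_b$ earned in them. All of these start at zero. Algorithm 1 spends one round on candidate $b$.

---
**Algorithm 1** `Step`

**Require:** $b\in A$, $\gamma\in(0,1]$

1. Post $p^t=\pi_b$, observe $\omega^t$, and earn $u^t$
2. $\pi_b\leftarrow\mathrm{clip}\big(\pi_b+\gamma^2((1-\gamma)F_b-e_{\omega^t})\big)$
3. $n_b\leftarrow n_b+1$, $\ U_b\leftarrow U_b+u^t$
---

Summing Lemma 3.1 over the rounds given to $a^\star$ shows that this candidate earns nearly $\mathrm{OPT}$ per round, up to a one-time loss $B$.

**Lemma 4.1.** *Let $\gamma\in(0,1]$, $\delta\in(0,1)$, and $B\ge(d+\ln(1/\delta))/(2\gamma^3)$. Suppose that every round $t$ is a call to Algorithm 1 with parameter $\gamma$ and a candidate $b^t$ determined by the earlier outcomes. Then, with probability at least $1-\delta$,*

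$$U_{a^\star}+B\ \ge\ n_{a^\star}(\mathrm{OPT}-3\gamma)\quad\text{at the start of every round.}\tag{3}$$

We need no guarantee for the other candidates, which may be actions that the agent does not have.

## 5. Choosing Among the Candidates

Algorithm 2 credits every candidate with a bonus $B$ and always selects one with the highest average utility, bonus included.

---
**Algorithm 2** `Main`

**Require:** $T\in\mathbb N$, $\gamma\in(0,1]$, $B>0$

1. $\pi_b\leftarrow0$, $n_b\leftarrow0$, $U_b\leftarrow0$ for all $b\in A$
2. **for** $t=1,\dots,T$ **do**
3. $\quad$ Choose $b^t\in\arg\max_{b\in A}(U_b+B)/n_b$, where $B/0:=+\infty$ and ties follow a fixed order
4. $\quad$ `Step`$(b^t,\gamma)$
---

Under Equation (3), the ratio of $a^\star$ never drops below $\mathrm{OPT}-3\gamma$. A candidate whose ratio does drop below this level is never selected again, which limits the loss it can cause.

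**Lemma 5.1.** *In every run of Algorithm 2 in which Equation (3) holds,*

$$\widehat R_T\le3\gamma T+K(B+2).$$

## 6. Putting Everything Together

It remains to balance the two terms in Lemma 5.1. Given $T$ and $\delta$, set

$$L:=d+\lceil\log_2(1/\delta)\rceil,\qquad m:=\max\Big\{1,\Big\lfloor\big(\tfrac{T}{KL}\big)^{1/4}\Big\rfloor\Big\},\qquad\gamma:=\frac1m,\qquad B:=Lm^3.\tag{4}$$

**Theorem 6.1.** *For every $T\in\mathbb N$ and $\delta\in(0,1)$, Algorithm 2 with the parameters in Equation (4) satisfies*

$$\widehat R_T\le9\,(KL)^{1/4}\,T^{3/4}$$

*with probability at least $1-\delta$. Each round takes $\mathcal O(K+d)$ arithmetic operations. For rational inputs, all numbers have length polynomial in the input length.*

Lowering the failure probability yields the original theorem for each notion of regret.

**Corollary 6.2.** *Use $\delta/(2T)$ in place of $\delta$ in Equation (4). Then $R_T$ is bounded as in Equation (2), and with probability at least $1-\delta$ so are $\widehat R_T$ and $\overline R_T$.*

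## 7. Conclusions

Polynomial regret with an unknown technology does not require learning the technology. It is enough to know a short list of distributions that contains $F^\star$: our proof uses nothing else about the set $A$.

Bollini et al. (2026) ask whether a polynomial dependence on $K$ forces a dependence on $T$ worse than $\sqrt T$. Theorem 6.1 lowers the exponent from $4/5$ to $3/4$, but does not settle that question.

## A. Proofs of Theorem 6.1 and Corollary 6.2

*Proof of Theorem 6.1.* Let $y:=(T/(KL))^{1/4}$, so that the claimed bound is $9T/y$. If $y<1$, the bound follows from $\widehat R_T\le2T$. Otherwise $y/2\le m\le y$, and Lemmas 4.1 and 5.1 give, with probability at least $1-\delta$,

$$\widehat R_T\le\frac{3T}{m}+K(Lm^3+2)\le\frac{6T}{y}+3KLy^3=\frac{9T}{y}.$$

A round compares $K$ ratios and updates $d$ payments. If $D$ is a common denominator of the entries of $r$ and of all the $F_b$, then every payment and every $U_b$ is an integer multiple of $1/(Dm^3)$, of absolute value at most $T$. $\square$

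*Proof of Corollary 6.2.* If $d=1$, all stored contracts stay at the optimal value $0$ and there is no regret. Let $d\ge2$, and put $\Gamma:=(KL)^{1/4}T^{3/4}$, where now

$$L=d+\lceil\log_2(2T/\delta)\rceil\le3d\,\log_2(2T)\,\log_2(2/\delta).$$

Since $(\log_2(2T))^{1/4}=\mathcal O(T^{1/20})$, we have $\Gamma=\mathcal O\big((Kd)^{1/4}T^{4/5}\log(2/\delta)\big)$, which is within Equation (2). It thus suffices to bound each regret by $11\Gamma$. We may assume $L\le T$, as otherwise $2T\le2\Gamma$.

By Theorem 6.1, $\widehat R_T\le9\Gamma$ except with probability $\delta/(2T)$. Hence $R_T\le9\Gamma+\delta\le10\Gamma$. Finally, apply Lemma B.1 below to all rounds, with $Z^s=u^P(p^s)-u^s$ and $\lambda=\sqrt{2L/T}$. It gives $\overline R_T-\widehat R_T\le\sqrt{2TL}\le2\Gamma$ except with probability $\delta/(2T)$. A union bound completes the proof. $\square$

## B. Proofs Omitted From Sections 3 and 4

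*Proof of Lemma 3.1.* The vector $p-q$ equals both $(1-\gamma)(p-p^\star)-\gamma(r-p)$ and $(p-p^\star)-\gamma(r-p^\star)$. Therefore

$$\begin{aligned}
\langle x,p-q\rangle&=(1-\gamma)\langle x,p-p^\star\rangle-\gamma\langle x,r-p\rangle,\\
\langle F^\star,p-q\rangle&=\langle F^\star,p-p^\star\rangle-\gamma\,\mathrm{OPT}.
\end{aligned}$$

Subtract $1-\gamma$ times the second line from the first and rearrange. $\square$

We use the following standard form of Hoeffding's inequality.

**Lemma B.1.** *Let $Z^s$ be a function of $\omega^1,\dots,\omega^s$ that, given $\omega^1,\dots,\omega^{s-1}$, has nonnegative mean and lies in an interval of length $2$. Suppose that some rounds are marked, each on the basis of earlier outcomes, and let $S_t$ be the set of marked rounds $s\le t$. For any $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$-\sum_{s\in S_t}Z^s\le\frac{\ln(1/\delta)}{\lambda}+\frac\lambda2|S_t|\qquad\text{for all }t\le T.$$

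*Proof.* Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{\lambda(\mathbb EZ-Z)}]\le e^{\lambda^2/2}$ when $Z$ lies in an interval of length $2$. Thus $\exp\big(-\lambda\sum_{s\in S_t}Z^s-\lambda^2|S_t|/2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality (Ville, 1939), such a process ever reaches $1/\delta$ with probability at most $\delta$. Take logarithms. $\square$

*Proof of Lemma 4.1.* Let $S_t:=\{s\le t: b^s=a^\star\}$, and define

$$g^s:=e_{\omega^s}-(1-\gamma)F^\star,\qquad Z^s:=\langle e_{\omega^s}-F^\star,\;p^s-p^\star\rangle.$$

After $t\ge0$ rounds, we have $n_{a^\star}=|S_t|$ and $U_{a^\star}=\sum_{s\in S_t}\langle e_{\omega^s},r-p^s\rangle$. Summing Lemma 3.1 over $S_t$ gives

$$\gamma\Big((1-\gamma)\,n_{a^\star}\mathrm{OPT}-U_{a^\star}\Big)=\sum_{s\in S_t}\langle g^s,p^s-q\rangle-(1-\gamma)\sum_{s\in S_t}Z^s.\tag{5}$$

Consider the first sum. A round $s\in S_t$ changes $\pi_{a^\star}$ from $p^s$ to $\mathrm{clip}(p^s-\gamma^2g^s)$. Clipping does not increase the distance to $q\in\mathcal P$, and $\|g^s\|^2\le1+\|F^\star\|^2\le2$. Hence

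$$\|\mathrm{clip}(p^s-\gamma^2g^s)-q\|^2\le\|p^s-q\|^2-2\gamma^2\langle g^s,p^s-q\rangle+2\gamma^4.$$

No other round changes $\pi_{a^\star}$, so these inequalities telescope. The initial squared distance is $\|q\|^2\le d$, and therefore

$$\sum_{s\in S_t}\langle g^s,p^s-q\rangle\le\frac{d}{2\gamma^2}+\gamma^2n_{a^\star}.\tag{6}$$

Consider the second sum. Given the earlier outcomes, $Z^s$ has mean $\langle F_{a(p^s)}-F^\star,p^s-p^\star\rangle$, which is nonnegative by Equation (1). It also differs by a constant from $p^s_{\omega^s}-p^\star_{\omega^s}\in[-1,1]$. By Lemma B.1 with $\lambda=2\gamma^2$, with probability at least $1-\delta$ we have, for all $t$,

$$-\sum_{s\in S_t}Z^s\le\frac{\ln(1/\delta)}{2\gamma^2}+\gamma^2n_{a^\star}.\tag{7}$$

The right side is nonnegative, so the bound remains valid when the left side is multiplied by $1-\gamma$. Substituting Equations (6) and (7) into Equation (5) and dividing by $\gamma$ yields

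$$(1-\gamma)\,n_{a^\star}\mathrm{OPT}-U_{a^\star}\le B+2\gamma n_{a^\star}.$$

Since $\mathrm{OPT}\le1$, Equation (3) follows. $\square$

## C. Proof Omitted From Section 5

*Proof of Lemma 5.1.* Let $v:=\mathrm{OPT}-3\gamma$, and call $n_bv-U_b$ the *deficit* of candidate $b$. A candidate has ratio $(U_b+B)/n_b\ge v$ exactly when its deficit is at most $B$, and this includes the case $n_b=0$.

By Equation (3), the ratio of $a^\star$ is at least $v$ at the start of every round, and hence so is the ratio of the selected candidate $b^t$. The deficit of $b^t$ is therefore at most $B$ before the round. The round increases it by $v-u^t\le2$ and leaves the other deficits unchanged. All deficits start at zero, so none ever exceeds $B+2$. Summing the final deficits gives

$$\widehat R_T-3\gamma T=Tv-\sum_{t=1}^Tu^t=\sum_{b\in A}(n_bv-U_b)\le K(B+2).\qquad\square$$
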